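# Sharp Sensor Complexity of Functional Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional flow-matching model sees each training function at finitely many sensors. Existing guarantees pay for this through the error of reconstructing a function from its sensor values. How many sensors are needed when the goal is only the law of the function? We answer this question for sensors that are redrawn at random for each sample. Suppose that the data lie in an unknown set of Hölder functions with metric entropy $O(\epsilon^{-p})$. With $n$ samples and $m$ sensors per sample, the minimax Wasserstein error has exact order $\min\{m,\log n\}^{-1/p}$. Minimizing the flow-matching loss with an independent Gaussian source attains this rate, with no Lipschitz bound on the velocity. For small $p$, the dependence on $m$ is better by an arbitrarily large power than for any fixed grid or any reconstruction of individual samples. The main step is an inverse inequality: a law with small entropy is stably determined, among all laws, by its marginals on a comparable number of random points. We also treat fat-shattering classes, Lipschitz images of Gaussian fields, and moving interfaces.

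## 1. Introduction

Functional flow matching learns a velocity that carries a Gaussian field to the law $\mu$ of a random function $X$ [14]. Shikhman [18] analyzed its implementation on finitely many sensors. Up to solver and endpoint errors, that analysis gives

$$
W_2(\widehat\mu,\mu)\le \big(\mathbb E\|A_mX-X\|^2\big)^{1/2}+e^{\widehat\Lambda}\,(\text{excess risk})^{1/2}. \tag{1.1}
$$

Here $A_m$ reconstructs a function from its sensor values, and $\widehat\Lambda$ bounds the integrated Lipschitz constant of the learned field. The first term requires individual samples to be recoverable. More training data cannot reduce it.

The sensor sets in [18] need not be nested. We push this freedom further and draw $m$ new sensors for every training function. The data then carry information about all $m$-point marginals of $\mu$, even if no sample is resolved. We study how accurately these marginals determine the continuum law, and whether flow matching achieves that accuracy.

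Let the data be $\alpha$-Hölder functions on $[0,1]^d$ that lie in an unknown set with sup-norm entropy $O(\epsilon^{-p})$. The whole Hölder ball has $p=d/\alpha$, but $p$ can be much smaller. For example, the entropy bound holds for $X=G(\xi)$, $\xi\in[-1,1]^{\mathbb N}$, whenever

$$\|G(\xi)-G(\xi')\|_\infty\le\sum_i i^{-1-1/p}|\xi_i-\xi_i'|,$$

however rough $G(\xi)$ is in space. For $0<p\le d/\alpha$ we prove

$$
\inf_{\widehat\mu}\ \sup_\mu\ \mathbb E\,W_2(\widehat\mu,\mu)\ \asymp\ \min\{m,\log n\}^{-1/p}. \tag{1.2}
$$

Thus about $\log n$ random point values per sample give the same minimax rate as complete functions. Table 1 compares the errors that remain with unlimited data.

*Table 1. Worst-case error with $m$ sensors and unlimited data.*

| Sensors and task | Error | Result |
|---|---|---|
| Fixed sensors, estimate the law | $\gtrsim m^{-\alpha/d}$ | Proposition 7.3 |
| Random sensors, reconstruct each sample | $\gtrsim m^{-\alpha/d-1/2}$ | Proposition 7.3 |
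| Random sensors, estimate the law | $\asymp m^{-1/p}$ | Theorem 7.2 |

The second row shows that (1.2) cannot be proved by recovering the samples. We instead imagine a learner that inspects a function at many more than $m$ points, through queries that only a few points answer. By inclusion–exclusion, the law of its answers is determined by $m$-point marginals. The learner is never run. Its existence forces any model with the right marginals to have nearly the right law.

### 1.1. Contributions

1. **An inverse inequality for marginals.** Theorem 5.1 bounds $W_2(\mu,\rho)$ by the discrepancy between the random $m$-point marginals of $\mu$ and $\rho$, plus a term set by the entropy of $\mu$. Apart from boundedness, nothing is assumed about $\rho$. For convex classes, the worst-case number of sensors needed is the fat-shattering dimension, up to logarithms and constant changes of scale.
2. **Optimality of flow matching.** Empirical risk minimization over softmax velocity fields attains (1.2). The parameters are shared by all sensor sets, and the model can be sampled at any resolution. Neither the reconstruction term nor the factor $e^{\widehat\Lambda}$ of (1.1) appears.
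3. **Matching lower bounds.** No estimator improves the order of (1.2) in either $m$ or $n$.

## 2. Related Work

Flow matching [17] was extended to function spaces in [14, 25]. Shikhman [18] proved that finite training targets converge under non-nested refinement, and stressed that they are conditional expectations rather than restrictions of the continuum field. Our velocity class is built to respect that distinction. Rates that adapt to intrinsic dimension are known for fully observed finite-dimensional data [8], and logarithmic Wasserstein rates are known for fully observed functions [16]. Subedi and Tewari [19] study zero-shot super-resolution for supervised operator learning.

Cai and Yuan [7] showed that independent sensor designs outperform common designs for estimating a mean function. Generative models trained on incomplete measurements appear in [3, 10]. Tachella, Chen and Davies [20] give identifiability conditions for low-dimensional signal sets under generic linear measurements, and leave sample complexity aside.

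The closest results are those of Yang, Hanneke and Carbonell [23, 24]. They identify a prior on a known class of VC dimension $k$ from $k$ labelled points per task. They also give rates for smooth priors and prove consistency under finite pseudo-dimension. Wigderson and Yehudayoff [22] recover finitely supported laws from marginals of logarithmic order. These arguments use exact combinatorial constraints on the support. The classes considered here are unknown and typically have infinite pseudo-dimension. Rounding does not directly restore such constraints, because a single small ball can realize every pattern around a rounding threshold.

Our proof adapts several known ideas. The reweighting comes from boosting by filtering [12] and Clarkson's algorithm [9]; see [13] for boosting applied to real-valued compression. Representing a computation by low-degree polynomials outside a controlled failure event is familiar from bounded independence [6]. The combination of scales is a form of chaining [11]. The link between denoising error and relative entropy is Verdú's [21].

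## 3. Setting and notation

### 3.1. Random functions and random sensors

Let $(D,\nu)$ be a probability space such that $\mathsf H=L^2(D,\nu)$ is separable, and write $\|\cdot\|$ for its norm. A *random function* is a jointly measurable map $X:\Omega\times D\to[0,1]$. If $X$ has law $\mu$ and $S\in D^m$, then $\mu_S$ is the law of the vector $X(S)$. Sensor lists are drawn from $\nu^m$, independently of the functions.

The distance $W_2$ is taken in $\mathsf H$, while $W_1$ on $\mathbb R^m$ uses the $\ell^1$ cost. The total variation norm is $\|P-P'\|_1\in[0,2]$. Covers use closed sup-norm balls with arbitrary centers, and $\mathcal N(\mathcal F,\epsilon)$ is the covering number. We put $\binom M{\le k}=\sum_{i\le k}\binom Mi$. In Sections 4 and 5, $C$ denotes an absolute constant.

### 3.2. Entropy

Fix an integer $J\ge1$ and the target accuracy $\gamma=2^{-J}$.

**Assumption 3.1 (Entropy profile).** There are positive integers $H_1,\dots,H_J$, a number $\eta\in[0,1)$, and a set $\mathcal F$ of functions $D\to[0,1]$ such that $X\in\mathcal F$ outside an event of probability at most $\eta$. With $M_j=64^jH_j$, for every list $S$ of at most $2M_j$ points the set $\{f(S):f\in\mathcal F\}$ is covered by at most $e^{H_j}$ balls of radius $2^j\gamma$.

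Set

$$
K_2=\sum_{j=1}^Jj^2H_j,\qquad K_4=\sum_{j=1}^Jj^4H_j .
$$

Then $J\le K_2\le K_4$. Suppose that $\log\mathcal N(\mathcal F,\epsilon)\le B\epsilon^{-p}$ for $\epsilon\le1$, where $B\ge1$. We may then take $H_j=\lceil B(2^j\gamma)^{-p}\rceil$. Since $\sum_jj^42^{-jp}<\infty$,

$$
K_4\le C_pB\,\gamma^{-p}. \tag{3.1}
$$

### 3.3. Quantized marginals

Let $\Sigma=\{0,\gamma,\dots,1\}$. For an offset $\zeta\in[0,1)$, define $Q(y)=\gamma\lfloor y/\gamma+\zeta\rfloor$, acting coordinatewise. Then $Q$ maps $[0,1]$ to $\Sigma$, fixes $\Sigma$, and satisfies $|Q(y)-y|\le\gamma$. For uniform $\zeta$,

$$
\mathbb P_\zeta\{Q(y)\ne Q(y')\}\le|y-y'|/\gamma. \tag{3.2}
$$

The marginal discrepancy

$$
\Delta_m(\mu,\rho)=\int\|Q_\#\mu_S-Q_\#\rho_S\|_1\,\nu^m(\mathrm dS)
$$

is nondecreasing in $m$.

## 4. Finite observations and sparse queries

A *query* on $\Sigma^M$ is a list of sets $E_1,\dots,E_M\subseteq\Sigma$. Its answer at $y$ is $(A,y_A)$, where $A=\{i:y_i\in E_i\}$ is the *active set*. An $L$-round *protocol* assigns a query to every sequence of fewer than $L$ pairs $(A,c)$ with $A\subseteq\{1,\dots,M\}$ and $c\in\Sigma^A$.

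Running the protocol on $y$ produces a transcript $\tau(y)$, whose first $l$ answers are denoted $\tau_l(y)$. Given an integer $s$, let $F_l$ be the set of $y$ for which one of the first $l$ active sets has more than $s$ elements.

**Lemma 4.1 (Sparse boosting).** *Let $H,L\ge1$ be integers, $r>0$, and $s=1600LH$. Suppose that $V\subseteq\Sigma^M$ is covered by at most $e^H$ balls of radius $r$. There is an $L$-round protocol such that:*

*(i) $V\cap F_L=\emptyset$;*

*(ii) if $y,y'\in V$ and $\tau(y)=\tau(y')$, then $|y_i-y_i'|>8Lr$ for at most $4e^{-L/2}M$ indices $i$.*

*Proof.* Order the centers of the cover. Attach to an answer $(A,c)$ the first center $a$ with $|a_i-c_i|\le r$ on $A$, or the first center if none qualifies. After $l\le L$ answers with attached centers $a^1,\dots,a^l$, define weights

$$
w_i(z)=\exp\sum_{k\le l}\varphi(z-a_i^k),\qquad \varphi(z)=\min\Big\{1,\frac{(|z|-3r)_+}{Lr}\Big\}.
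$$

Because $\varphi$ is $(Lr)^{-1}$-Lipschitz,

$$
e^{-1}\le w_i(z)/w_i(z')\le e\qquad\text{if }|z-z'|\le r. \tag{4.1}
$$

Put $\theta=8e^2LH/M$. For centers $a,b$, let $\mathcal D(a,b)=\{i:|a_i-b_i|>2r\}$. For each history we claim that there are $U_1,\dots,U_M\in[0,1]$ with two properties.

- (a) If a center $b$ has $\sum_iw_i(b_i)\le2eM$, then $U_i\le e\theta w_i(b_i)$ for at most $s$ indices.
- (b) If centers $a,b$ have $\sum_{i\in\mathcal D(a,b)}w_i(b_i)\ge M/(2eL)$, then $U_i\le\theta w_i(b_i)/e$ for some $i\in\mathcal D(a,b)$.

Take the $U_i$ independent and uniform. The count in (a) is a sum of independent indicators with mean at most $16e^4LH$. By the exponential Markov inequality, it exceeds $s$ with probability at most $\exp\{16(e-1)e^4LH-s\}\le e^{-4H}$. For a given pair, (b) fails with probability at most $\exp\{-\theta M/(2e^2L)\}=e^{-4H}$. Since $(e^H+e^{2H})e^{-4H}<1$, the claim follows. The next query is

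$$
E_i=\{z\in\Sigma:U_i\le\theta w_i(z)\}.
$$

Fix $y\in V$ and a center $b$ within distance $r$ of $y$. We show by induction that after $l$ rounds

$$
\sum_iw_i(y_i)\le M(1+l/L). \tag{4.2}
$$

This holds for $l=0$. Assume it for some $l<L$. By (4.1), $b$ satisfies the hypothesis of (a), and the next active set $A$ obeys

$$
\{i:U_i\le\theta w_i(b_i)/e\}\subseteq A\subseteq\{i:U_i\le e\theta w_i(b_i)\}.
$$

Hence $|A|\le s$. The center $b$ qualifies for the answer, so the attached center $a$ is within $2r$ of $b$ on $A$. Thus $\mathcal D(a,b)$ misses $A$. By (b) and (4.1),

$$\sum_{i\in\mathcal D(a,b)}w_i(y_i)\le \frac M{2L}.$$

Outside $\mathcal D(a,b)$ we have $|y_i-a_i|\le3r$, so the weight does not change. The total weight therefore grows by at most $(e-1)M/(2L)\le M/L$. This proves (4.2) and (i).

Call $i$ bad for $y$ if $\varphi(y_i-a_i^k)=1$ in at least $L/2$ rounds. By (4.2), at most $2e^{-L/2}M$ indices are bad. Equal transcripts have the same attached centers. If $i$ is bad for neither $y$ nor $y'$, some round has both $|y_i-a_i^k|$ and $|y_i'-a_i^k|$ below $(L+3)r$. Then $|y_i-y_i'|\le8Lr$, which proves (ii). ∎

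A query inspects every coordinate. The next lemma shows that sparse answers nevertheless have low-order expansions, and that low-order marginals certify sparsity.

**Lemma 4.2 (Low-order expansion).** *Fix an $L$-round protocol and $s\ge1$, and put $\Lambda=\binom M{\le s+1}^{2L}$.*

*(i) For $0\le l\le L$ there are at most $\binom M{\le s}^{2l}$ pairs of maps $(\chi^{\mathbf A},\tau^{\mathbf A})$ on $\Sigma^M$, each pair depending on at most $ls$ coordinates, such that $|\chi^{\mathbf A}|\le1$ and*

$$
\phi(\tau_l(y))=\sum_{\mathbf A}\chi^{\mathbf A}(y)\,\phi(\tau^{\mathbf A}(y))\qquad\text{for all }y\notin F_l\text{ and all real functions }\phi. \tag{4.3}
$$

*(ii) Let $P,P'$ be laws on $\Sigma^M$ whose marginals on every set of at most $Ls+1$ coordinates are within $\delta$ in $\|\cdot\|_1$. If $P(F_L)=0$, then $P'(F_L)\le(\Lambda+1)^L\delta$.*

*Proof.* Let $\mathbf A$ range over sequences $(A_k\subseteq A_k')_{k\le l}$ with $|A_k'|\le s$. Define

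$$
\tau^{\mathbf A}(y)=\big((A_k,y_{A_k})\big)_{k\le l},\qquad
\chi^{\mathbf A}(y)=\prod_{k\le l}(-1)^{|A_k'\setminus A_k|}\prod_{i\in A_k'}\mathbf 1\{y_i\in E_i^k\},
$$

where $E^k$ is the query assigned to the first $k-1$ entries of $\tau^{\mathbf A}(y)$. Both maps depend only on the coordinates in $\bigcup_kA_k'$.

Fix $y\notin F_l$, with true active sets $A_k^*$. For fixed $(A_k)$, the sum of $\chi^{\mathbf A}(y)$ over $(A_k')$ factorizes over $k$. If $A_1,\dots,A_{k-1}$ are the true active sets, then $E^k$ is the true query. As $|A_k^*|\le s$, the $k$th factor is then

$$
\sum_{A_k\subseteq A'\subseteq A_k^*}(-1)^{|A'\setminus A_k|}=\mathbf 1\{A_k=A_k^*\}.
$$

So the product is one for the true sequence. For any other sequence, the factor at the first discrepancy vanishes. This proves (i).

For (ii), let $l<L$ and put

$$
G_l(y)=\sum_{\mathbf A}\ \sum_{|I|=s+1}\chi^{\mathbf A}(y)\prod_{i\in I}\mathbf 1\{y_i\in E_i^{l+1}\},
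$$

where $E^{l+1}$ is the query assigned to $\tau^{\mathbf A}(y)$. This sum has at most $\Lambda$ terms. Each is bounded by one and depends on at most $Ls+1$ coordinates.

For $y\notin F_l$, (4.3) gives $G_l(y)=\binom{|A_{l+1}^*|}{s+1}\ge\mathbf 1_{F_{l+1}}(y)$. In particular $G_l=0$ almost surely under $P$, so $\int G_l\,\mathrm dP'\le\Lambda\delta$. Therefore

$$
P'(F_{l+1})-P'(F_l)\le\int_{F_l^c}G_l\,\mathrm dP'\le\Lambda\delta+\Lambda P'(F_l).
$$

Each round multiplies $P'(F_l)+\delta$ by at most $\Lambda+1$, and $F_0=\emptyset$. ∎

## 5. From marginal consistency to consistency of laws

We run one protocol at each scale. Larger errors must be confined to smaller sets, which takes more rounds, but they can be detected with coarser covers. This balance removes all logarithmic losses when the entropy is polynomial.

**Theorem 5.1 (Inverse inequality).** *There is an absolute constant $C_0\ge1$ with the following property. Let $X\sim\mu$ satisfy Assumption 3.1, and let $m\ge C_0K_2$. For every random function $X'\sim\rho$ and every offset $\zeta$,*

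$$
W_2(\mu,\rho)\le C_0\gamma+e^{C_0K_4}\big(\Delta_m(\mu,\rho)+\eta\big)^{1/2}. \tag{5.1}
$$

*The same bound holds with $\Delta_m$ replaced by $\int W_1(\mu_S,\rho_S)\,\nu^m(\mathrm dS)$.*

*Proof.* Conditioning away the exceptional event moves $\mu$ by at most $\sqrt\eta$ in $W_2$ and changes $\Delta_m$ by at most $2\eta$. We may therefore assume $\eta=0$. Put $Y=Q\circ X$ and $Y'=Q\circ X'$.

*Step 1: the protocols.* For $1\le j\le J$, set

$$r_j=2^{j+1}\gamma,\qquad L_j=6j,\qquad s_j=1600L_jH_j.$$

Let $V(S)$ be the set of atoms of the law of $Y(S)$. Every atom equals $Q(f(S))$ for some $f\in\mathcal F$. Hence $V(S)$ is covered by at most $e^{H_j}$ balls of radius $r_j$ whenever $S$ has at most $2M_j$ points.

Draw independent auxiliary lists $x^j\sim\nu^{M_j}$ and a point $x_0\sim\nu$, and write $x=(x^1,\dots,x^J)$. Apply Lemma 4.1 to $V(x^j)$ with parameters $H_j,L_j,r_j$. We fix one protocol for each of the finitely many possible sets $V(x^j)$, which makes all quantities below measurable in $x$.

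Let $\tau$ be the tuple of transcripts of $Y(x^1),\dots,Y(x^J)$. Let $\tau'$ be the tuple obtained by running the same protocols on $Y'$.

*Step 2: the transcripts have close laws.* For fixed $(x,x_0)$, let

$$
\varepsilon(x,x_0)=\big\|\operatorname{Law}(\tau,Y(x_0))-\operatorname{Law}(\tau',Y'(x_0))\big\|_1 .
$$

Let $\mathcal I$ be the family of index sets consisting of the position $x_0$ and at most $L_js_j+1$ positions of each list $x^j$. Its members have size at most $CK_2$, which is at most $m$ if $C_0$ is large. Let $\delta(x,x_0)$ be the largest $\|\cdot\|_1$ distance between the marginals of $Y$ and $Y'$ on a member of $\mathcal I$. Bounding the maximum by the sum gives $\mathbb E\delta\le|\mathcal I|\Delta_m$.

Take a function $\phi$ of the $J$ transcripts and the value at $x_0$, with $|\phi|\le1$. Apply (4.3) in each block. The result is a function $G$ with at most $\overline\Lambda=\prod_j\Lambda_j$ terms, where $\Lambda_j$ is the constant of Lemma 4.2 for block $j$. Each term is bounded by one and depends on a member of $\mathcal I$.

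We have $G=\phi$ unless an active set in some block $j$ has more than $s_j$ elements. This event is null for $Y$, and Lemma 4.2(ii) bounds its probability for $Y'$. Taking the supremum over $\phi$ yields

$$
\varepsilon\le\Big[\overline\Lambda+(\overline\Lambda+1)\sum_j(\Lambda_j+1)^{L_j}\Big]\delta .
$$

For $k\ge H_j$ we have $\binom{M_j}{\le k}\le(64^je)^k\le e^{6jk}$. Thus $\log\Lambda_j\le Cj^3H_j$ and $\log|\mathcal I|\le C\sum_jj^3H_j$. It follows that

$$
\mathbb E\,\varepsilon(x,x_0)\le e^{CK_4}\Delta_m. \tag{5.2}
$$

*Step 3: the transcript locates $Y$.* For fixed $x$, let $\widetilde Y$ be a conditionally independent copy of $Y$ given $\tau$. Put $\lambda_j=(8L_j+4)r_j$. We claim that, after averaging over $x$,

$$
\mathbb E\,\nu\{|Y-\widetilde Y|>\lambda_j\}\le6\cdot8^{-j}. \tag{5.3}
$$

Drop the subscript $j$ from $M,H,L,r$, and draw a ghost list $x'\sim\nu^M$. Write elements of $V(x^j,x')$ as $(y,y')$, and define

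$$
\Xi=\max_{(y,y'),(z,z')\in V(x^j,x')}\ \frac1M\sum_{i\le M}\Big[\mathbf 1\{|y_i'-z_i'|>(8L+4)r\}-\mathbf 1\{|y_i-z_i|>8Lr\}\Big].
$$

Almost surely, both $Y(x^j,x')$ and $\widetilde Y(x^j,x')$ lie in $V(x^j,x')$, and their first halves have the same transcript. By Lemma 4.1(ii), the left side of (5.3) is at most $4e^{-3j}+\mathbb E\Xi$.

Replace the two vectors in $\Xi$ by centers of an $r$-cover, and both thresholds by $(8L+2)r$. This can only increase each summand. Swapping $x_i^j$ with $x_i'$, independently for each $i$ with probability $1/2$, preserves the law of the lists and only permutes the coordinates of the cover. Hence $\mathbb E\Xi$ is at most the expected maximum of at most $e^{2H}$ Rademacher averages with coefficients in $[-1,1]$. The sub-Gaussian maximal inequality [5, §2.5] gives

$$\mathbb E\Xi\le\sqrt{4H/M}=2\cdot8^{-j},$$

which proves (5.3).

Since $\lambda_J\ge1$ and $\lambda_j\le104j2^j\gamma$, we conclude that

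$$
\mathbb E\|Y-\widetilde Y\|^2\le\lambda_1^2+6\sum_{j<J}8^{-j}\lambda_{j+1}^2\le C\gamma^2. \tag{5.4}
$$

*Step 4: decoding.* Fix $x$. For a tuple of transcripts $a$, let $g_a=\mathbb E[Y\mid\tau=a]$, with $g_a=0$ if this event is null. Each $g_a$ takes values in $[0,1]$. Put

$$
\sigma^2(x)=\mathbb E\|Y-g_\tau\|^2=\tfrac12\mathbb E\|Y-\widetilde Y\|^2,\qquad \overline\varepsilon(x)=\int\varepsilon(x,x_0)\,\nu(\mathrm dx_0).
$$

The squared error at $x_0$ is a $[0,1]$-valued function of the transcripts and the value at $x_0$. Therefore

$$\mathbb E\|Y'-g_{\tau'}\|^2\le\sigma^2(x)+\overline\varepsilon(x).$$

A maximal coupling of $\tau$ and $\tau'$ gives $W_2^2(\operatorname{Law}g_\tau,\operatorname{Law}g_{\tau'})\le\overline\varepsilon(x)$. Passing through the laws of $Y$, $g_\tau$, $g_{\tau'}$ and $Y'$, we obtain

$$
W_2(\mu,\rho)\le2\gamma+2\sigma(x)+2\overline\varepsilon(x)^{1/2}.
$$

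Average over $x$ and use (5.2) and (5.4). This proves (5.1).

Finally, (3.2) gives $\mathbb E_\zeta\Delta_m\le(2/\gamma)\int W_1(\mu_S,\rho_S)\,\nu^m(\mathrm dS)$, and $2/\gamma\le e^{2K_4}$. Averaging (5.1) over $\zeta$ and enlarging $C_0$ proves the last assertion. ∎

Our lower bounds use a standard Gilbert–Varshamov construction.

**Lemma 5.2 (Small supports with uniform marginals).** *Let $k\ge20$, and let $\pi$ be uniform on $\{0,1\}^k$. Every coupling of $\pi$ with a law having at most $2^{k/2}$ atoms has expected Hamming distance at least $k/40$. Some law with at most $2^{k/2}$ atoms agrees with $\pi$ on every set of at most $k/20$ coordinates.*

*Proof.* We have $\binom k{\le k/20}\le2^{0.29k}$. The points within distance $k/20$ of the atoms thus have $\pi$-mass at most $2^{-0.21k}\le1/2$. This gives the first claim.

Since $2^{0.29k}<2^{\lfloor k/2\rfloor}$, we can greedily choose $h_1,\dots,h_k\in\mathbb F_2^{\lfloor k/2\rfloor}$ so that any $\lfloor k/20\rfloor$ of them are linearly independent. Take $z_i=\langle h_i,\xi\rangle$ with $\xi$ uniform. ∎

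Recall that $\mathcal F$ *$\gamma$-shatters* $x_1,\dots,x_k$ if there are levels $c_i$ such that, for each sign vector $\epsilon$, some $f_\epsilon\in\mathcal F$ has $\epsilon_i(f_\epsilon(x_i)-c_i)\ge\gamma$ for all $i$.

**Corollary 5.3 (Fat-shattering dimension).** *(i) Suppose that $X\in\mathcal F$ and that $\mathcal F$ does not $(\gamma/2)$-shatter more than $k\ge1$ points. Let $m\ge Ck\log^5(2k/\gamma)$. For every $\nu$, any $\rho$ with $\rho_S=\mu_S$ for $\nu^m$-almost every $S$ satisfies $W_2(\mu,\rho)\le C_0\gamma$.*

*(ii) Suppose that $\mathcal F$ is convex and $\gamma$-shatters $k\ge20$ points, and let $\nu$ be uniform on these points. Then two laws on $\mathcal F$ have the same marginals of every order $m\le k/20$ and are at distance at least $\gamma/4$.*

*Proof.* In (i), the restriction of $\mathcal F$ to any $M$ points has a $2\gamma$-cover of log-cardinality at most $Ck\log^2(2M/\gamma)$; see [1] and [2, Theorem 12.8]. Assumption 3.1 therefore holds with $H_j=\lceil C'k\log^2(2k/\gamma)\rceil$ for a large absolute $C'$. Apply Theorem 5.1.

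In (ii), the convex hull of the vectors $(f_\epsilon(x_i))_i$ contains $c+[-\gamma,\gamma]^k$, because its support function dominates that of the cube. Apply Lemma 5.2 to the vertices of this cube. The two laws are at distance at least $2\gamma/\sqrt{40}$. ∎

## 6. Velocity fields and learning from random sensors

From now on, $D=[0,1]^d$ carries Lebesgue measure $\nu$ and the max-norm metric. Let $\Pi_\ell$ average a function over each of the $\ell^d$ grid cubes of side $1/\ell$.

**Assumption 6.1 (Spatial regularity and source).** There are $\alpha,\beta\in(0,1]$ and $B\ge1$ with the following properties.

(i) $\mathbb E\|X-\Pi_\ell X\|_{L^1}\le B\ell^{-\alpha}$ for all $\ell\ge1$.

(ii) The source is a centered Gaussian field with measurable covariance and pointwise variance at most one. Its covariance matrices $\Gamma_S$ are invertible at distinct points, and $\int\lambda_{\min}(\Gamma_S)^{-\beta}\,\nu^m(\mathrm dS)\le B^m$ for all $m$.

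Independent noise at the sensors, $\Gamma_S=I$, satisfies (ii). Matérn sources satisfy it for small $\beta$, since $\lambda_{\min}(\Gamma_S)$ is then bounded below by a constant times a power of the separation distance [26, Chapter 12].

### 6.1. The velocity class

Fix $S$ and let $Z\sim N(0,\Gamma_S)$. For an independent $Y\sim P$ on $\Sigma^m$, define

$$
h_u^P(z)=\mathbb E[Y\mid uY+Z=z]=\frac{\sum_aa\,P(a)\exp\{-\frac12|\Gamma_S^{-1/2}(z-ua)|^2\}}{\sum_aP(a)\exp\{-\frac12|\Gamma_S^{-1/2}(z-ua)|^2\}},
$$

where $|\cdot|$ is the Euclidean norm. For the interpolation $Y_t=(1-t)Z+tY$, we have $Y-Z=(Y-Y_t)/(1-t)$. The conditional velocity of a law $\rho$ on $\Sigma$-valued functions is therefore

$$
v^\rho(t,S,y)=\frac{h_u^{\rho_S}\big(y/(1-t)\big)-y}{1-t},\qquad u=\frac t{1-t}. \tag{6.1}
$$

Let $\mathcal M$ consist of the laws $N^{-1}\sum_{a\le N}\delta_{g_a}$, where each $g_a$ is $\Sigma$-valued and constant on the grid cubes. For $\rho\in\mathcal M$, (6.1) is a softmax layer whose parameters $g_1,\dots,g_N$ are shared by all sensor lists.

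**Proposition 6.2 (Sampling at any resolution).** *Let $\rho\in\mathcal M$, and let $S$ be a list of distinct points of any length. The equation $\dot y_t=v^\rho(t,S,y_t)$, $y_0\sim N(0,\Gamma_S)$, has a unique solution on $[0,1)$. It converges almost surely as $t\uparrow1$, and its limit has law $\rho_S$.*

*Proof.* The Jacobian of $h_u^P$ is a bounded posterior covariance times $u\Gamma_S^{-1}$. So the field is globally Lipschitz on compact subintervals of $[0,1)$, and its flow has the marginals of the interpolation [18, §4]. By Jensen's inequality, the expected path length is at most $\mathbb E|Y-Z|<\infty$. The limit therefore exists and has the endpoint law. ∎

With one node in each grid cube, the flow generates the function-space law $\rho$ itself.

### 6.2. Training

The data are $n$ independent pairs $(S_i,X_i(S_i))$, with $S_i\sim\nu^m$ and $X_i\sim\mu$. Draw one uniform offset $\zeta$ and put $Y_i=Q(X_i(S_i))$. Fix $R>0$ and $T=R/(1+R)$. Draw $t_i\sim\operatorname{Unif}[0,T]$ and $Z_i\sim N(0,\Gamma_{S_i})$, and minimize the flow-matching loss:

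$$
\widehat\rho\in\operatorname*{arg\,min}_{\rho\in\mathcal M}\ \frac1n\sum_{i=1}^n\big|v^\rho\big(t_i,S_i,(1-t_i)Z_i+t_iY_i\big)-(Y_i-Z_i)\big|^2. \tag{6.2}
$$

The population minimizer $v^\star$ over all fields is (6.1) with $Q_\#\mu_S$ in place of $\rho_S$. For fixed $\zeta$, define the excess risk

$$
\mathcal E(\rho)=\int_0^T\mathbb E\,|v^\rho-v^\star|^2(t,S,Y_t)\,\mathrm dt,\qquad Y=Q(X(S)).
$$

**Proposition 6.3 (Excess risk and marginal discrepancy).** *Under Assumption 6.1(ii), every law $\rho$ on $\Sigma$-valued functions satisfies $\mathcal E(\rho)\le mR\,\Delta_m(\mu,\rho)$ and*

$$
\Delta_m(\mu,\rho)\le2B^{m/2}\big(R\,\mathcal E(\rho)\big)^{\beta/2}+8m\,e^{-R^2\gamma^2/8}. \tag{6.3}
$$

*Proof.* Put $P=Q_\#\mu_S$ and $P'=\rho_S$. Since $\mathrm du=\mathrm dt/(1-t)^2$, we have $\mathcal E(\rho)=\int\mathcal E_S\,\nu^m(\mathrm dS)$, where

$$
\mathcal E_S=\int_0^R\mathbb E\,|h_u^P-h_u^{P'}|^2(uY+Z)\,\mathrm du,\qquad Y\sim P .
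$$

The joint laws of $(Y,uY+Z)$ under $P$ and $P'$ are at distance $\|P-P'\|_1$. By the triangle inequality, the expected $\|\cdot\|_1$ distance between the two posteriors is at most $2\|P-P'\|_1$. Each coordinate of $h_u^P-h_u^{P'}$ is bounded by half the posterior distance, and also by one. Thus $\mathcal E_S\le mR\|P-P'\|_1$, which is the first claim.

For (6.3), consider $\xi_s=sY+\Gamma_S^{1/2}W_s$, where $W$ is an independent Brownian motion. In its own filtration, $\xi$ has the bounded drift $h_{\sqrt s}^P(\xi_s/\sqrt s)$, and the same holds with $P'$. Let $P_R,P_R'$ be the two laws of $RY+Z$. Girsanov's theorem on $[0,R^2]$ and data processing give

$$
\operatorname{KL}(P_R\|P_R')\le\int_0^Ru\,\mathbb E\big|\Gamma_S^{-1/2}(h_u^P-h_u^{P'})\big|^2\,\mathrm du\le\frac{R\,\mathcal E_S}{\lambda_{\min}(\Gamma_S)} .
$$

By Pinsker's inequality, $\|P_R-P_R'\|_1\le2\min\{1,\operatorname{KL}\}^{1/2}\le2\operatorname{KL}^{\beta/2}$. Rounding $Y+Z/R$ to the nearest point of $\Sigma^m$ returns $Y$, except with probability at most $2me^{-R^2\gamma^2/8}$. Hence

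$$\|P-P'\|_1\le\|P_R-P_R'\|_1+8me^{-R^2\gamma^2/8}.$$

Integrate over $S$ and apply the Cauchy–Schwarz and Jensen inequalities. ∎

**Proposition 6.4 (Risk of the trained field).** *Under Assumptions 3.1 and 6.1, if $m\ge H_1$, then*

$$
\mathbb E\,\mathcal E(\widehat\rho)\le2mR\Big(\frac{e^{2m}}{\sqrt N}+2\eta+\frac{2mB}{\gamma\ell^\alpha}\Big)+\frac{16m(1+R)^2N\ell^d\log(2/\gamma)}n. \tag{6.4}
$$

*Proof.* Fix $\zeta$. The residual in (6.2) equals $(h_u^{\rho_S}-Y)/(1-t)$. Its norm is at most $b=\sqrt m\,(1+R)$, so the Gaussian source needs no clipping.

Let $g_\rho$ be the loss of $v^\rho$ minus the loss of $v^\star$, and let $\overline g_\rho$ be its sample mean. Then

$$|g_\rho|\le b^2,\qquad \mathbb Eg_\rho=\mathcal E(\rho)/T,\qquad \mathbb Eg_\rho^2\le4b^2\,\mathbb Eg_\rho .$$

With $\lambda=1/(8b^2)$, the inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{-\lambda g_\rho}\le e^{-\lambda\mathbb Eg_\rho/2}$. Hence

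$$\mathbb E\max_{\rho\in\mathcal M}\big(\tfrac12\mathbb Eg_\rho-\overline g_\rho\big)\le\frac{\log|\mathcal M|}{n\lambda}.$$

As $\widehat\rho$ minimizes $\overline g_\rho$ and $T\le1$,

$$
\mathbb E[\mathcal E(\widehat\rho)\mid\zeta]\le2\min_{\rho\in\mathcal M}\mathcal E(\rho)+\frac{16b^2\log|\mathcal M|}n,\qquad\log|\mathcal M|\le N\ell^d\log(2/\gamma).
$$

To bound the minimum, split $S$ into $\lceil m/(128H_1)\rceil$ lists of at most $2M_1$ points. This covers $\{f(S):f\in\mathcal F\}$ by at most $e^{H_1+m/128}$ balls of radius $2\gamma$. The image of each ball under $Q$ has at most $7^m$ points. So $Q_\#\mu_S$ gives mass at least $1-\eta$ to a set of at most $e^{4m}$ points.

Take independent copies $X^1,\dots,X^N$ of $X$. By Cauchy–Schwarz, the empirical law of the vectors $Q(X^a(S))$ is within $e^{2m}/\sqrt N+2\eta$ of $Q_\#\mu_S$ in expected $\|\cdot\|_1$ distance. Replacing each $X^a$ by $\Pi_\ell X^a$ adds at most $2mB\ell^{-\alpha}/\gamma$ after averaging over $S$ and $\zeta$, by (3.2). The empirical law of the functions $Q\circ\Pi_\ell X^a$ belongs to $\mathcal M$. The first claim of Proposition 6.3 finishes the proof. ∎

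## 7. Error in the generated distribution

**Theorem 7.1 (End-to-end bound).** *Suppose that Assumptions 3.1 and 6.1 hold. There is $C_1=C_1(d,\alpha,\beta,B)$ such that, if*

$$
m\ge C_0K_2,\qquad\log n\ge C_1K_4,\qquad\eta\le e^{-C_1K_4},
$$

*then (6.2), applied to $\lceil C_0K_2\rceil$ sensors of each sample, generates a law with*

$$
\mathbb E\,W_2(\widehat\rho,\mu)\le(C_0+1)\gamma .
$$

*The parameters $R,N,\ell$ depend only on $K_4,d,\alpha,\beta,B$. The estimator does not use $\mathcal F$.*

*Proof.* Take $m=\lceil C_0K_2\rceil$ and put $\epsilon_*=\gamma^2e^{-2C_0K_4}$. Since $1\le J\le K_2\le K_4$, each of $m$, $B^m$, $e^{2m}$, $1/\gamma$ and $1/\epsilon_*$ is at most $e^{CK_4}$, with $C$ depending only on $B$. We choose constants in the following order.

1. Set $R=e^{c_1K_4}$, with $c_1$ so large that the last term of (6.3) is at most $\epsilon_*/3$.
2. Choose $c_2$ so that, by Jensen's inequality, the first term of (6.3) has expectation at most $\epsilon_*/3$ whenever $\mathbb E\,\mathcal E(\widehat\rho)\le e^{-c_2K_4}$.
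3. Set $N=\ell=\lceil e^{c_3K_4}\rceil$, with $c_3$ so large that the terms of (6.4) containing $N^{-1/2}$ and $\ell^{-\alpha}$ total at most $\frac12e^{-c_2K_4}$.
4. Choose $C_1$ so that the other two terms of (6.4) total at most $\frac12e^{-c_2K_4}$, and $\eta\le\epsilon_*/3$.

Then $\mathbb E\Delta_m(\mu,\widehat\rho)+\eta\le\epsilon_*$. Apply Theorem 5.1 to each realization of $(\zeta,\widehat\rho)$ and take expectations. ∎

Let $\mathcal P_{p,\alpha}$ be the set of laws concentrated on some $\mathcal F\subseteq C(D;[0,1])$ satisfying

$$
|f(x)-f(x')|\le B|x-x'|_\infty^\alpha\quad(f\in\mathcal F),\qquad\log\mathcal N(\mathcal F,\epsilon)\le B\epsilon^{-p}\quad(0<\epsilon\le1). \tag{7.1}
$$

The set $\mathcal F$ may depend on the law.

**Theorem 7.2 (Minimax rate).** *Let $0<p\le d/\alpha$, $m\ge1$, $n\ge3$, and $\overline m=\min\{m,\log n\}$. With positive constants independent of $m$ and $n$,*

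$$
c\,\overline m^{\,-1/p}\le\inf_{\widehat\mu}\ \sup_{\mu\in\mathcal P_{p,\alpha}}\mathbb E\,W_2(\widehat\mu,\mu)\le C\,\overline m^{\,-1/p}.
$$

*The upper bound is attained by (6.2), with any source satisfying Assumption 6.1(ii). The lower bound $c(\log n)^{-1/p}$ persists if complete functions are observed.*

*Proof.* Condition (7.1) implies Assumption 6.1(i), and it implies (3.1) with $\eta=0$. So Theorem 7.1 applies whenever $C_2\gamma^{-p}\le\overline m$, for a suitable $C_2$. Take the smallest such $\gamma=2^{-J}$. If there is none, $\overline m$ is bounded and the trivial bound $W_2\le1$ suffices.

For the lower bound, let $\ell$ be the least integer with $k=\ell^d\ge20\overline m$. On the grid cubes $I_1,\dots,I_k$, define

$$
\psi_i(x)=\ell\operatorname{dist}(x,\mathbb R^d\setminus I_i),\qquad f_z=a\sum_iz_i\psi_i\quad(z\in\{0,1\}^k),\qquad a=k^{-1/p}.
$$

Then $0\le f_z\le a$, and $f_z$ is $a\ell$-Lipschitz. Its Hölder constant is thus at most $a\ell^\alpha\le1$. The family is covered by one ball when $\epsilon\ge a$, and its log-cardinality is at most $k\le\epsilon^{-p}$ when $\epsilon<a$. Every law on the family therefore belongs to $\mathcal P_{p,\alpha}$.

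The bumps have disjoint supports up to null sets, and $\|\psi_i\|^2=c_d/k$. By Lemma 5.2, the uniform law $\pi$ on the family is at distance at least $\kappa=a\sqrt{c_d/40}$ from every law on the family with at most $2^{k/2}$ atoms. We now choose such an alternative.

If $\overline m=m$, use the second part of Lemma 5.2. Any $m$ sensors see at most $m\le k/20$ of the bits, so the data have the same law as under $\pi$.

If $\overline m=\log n$, use the empirical law of $n^2\le2^{k/2}$ independent draws from $\pi$. A sample of size $n$ from it uses distinct draws with probability at least $1/2$. Conditionally on this event, and averaged over the alternative, the sample has law $\pi^n$. This remains true for complete observations.

In both cases, the probabilities of any event under $\pi$ and under the averaged alternative differ by at most $1/2$. Apply this to $\{W_2(\widehat\mu,\pi)<\kappa/2\}$. Under $\pi$ or under some alternative, the error is at least $\kappa/2$ with probability at least $1/4$. Since $k\le 20\cdot2^d\,\overline m$, the lower bound follows. ∎

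**Proposition 7.3 (Fixed sensors and reconstruction).** *Let $p>0$.*

*(i) If all samples use the same $m$ prescribed sensors, the minimax error over $\mathcal P_{p,\alpha}$ is at least $cm^{-\alpha/d}$ for every $n$.*

*(ii) For each $m$ there is $\mu\in\mathcal P_{p,\alpha}$ such that every reconstruction of $X$ from $m$ random sensors has root-mean-square error at least $cm^{-\alpha/d-1/2}$. This includes nonlinear reconstructions that know $\mu$.*

*Proof.* Let $\ell$ be the least integer with $\ell^d\ge2m$. For (i), let $f$ be the sum of $\ell^{-\alpha}\psi_i$ over the cubes whose interiors contain no sensor. Then $\|f\|\ge cm^{-\alpha/d}$, and $\delta_0$ and $\delta_f$ produce the same data.

For (ii), take $f=\ell^{-\alpha}\psi_1$ and $\mu=\frac12(\delta_0+\delta_f)$. With probability at least $1/2$, all sensors miss $I_1$. The conditional mean-square error is then at least $\|f\|^2/4\ge cm^{-2\alpha/d-1}$. ∎

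**Remark 7.4 (Other architectures).** A quadrature neural operator trained on random sensors generates laws $\widehat P_S$ that need not be the marginals of one process. Suppose that $\int W_1(\widehat P_S,\mu_S)\,\nu^m(\mathrm dS)\le\delta$. Choose any law $\rho$ whose marginals fit the $\widehat P_S$ to the same accuracy; $\mu$ is one such law. Under the hypotheses of Theorem 5.1,

$$W_2(\mu,\rho)\le C_0\gamma+e^{C_0K_4}(2\delta+\eta)^{1/2}.$$

The class (6.1) makes this extra fitting step unnecessary.

## 8. Gaussian and geometric tests

### 8.1. Lipschitz images of Gaussian fields

A nondegenerate Gaussian measure is not concentrated on a compact set. The exceptional event in Assumption 3.1 accommodates this.

**Corollary 8.1 (Gaussian inputs).** *Let $\xi$ be a centered Gaussian element of a separable Banach space $E$, with*

$$\phi(\epsilon):=-\log\mathbb P(\|\xi\|_E\le\epsilon)\le B\epsilon^{-p}\qquad(\epsilon>0).$$

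*Let $X=G(\xi)$ for an unknown $1$-Lipschitz map $G:E\to C(D;[0,1])$, and suppose that Assumption 6.1 holds. Then (6.2) achieves $\mathbb E\,W_2(\widehat\rho,\mu)\le C\min\{m,\log n\}^{-1/p}$.*

*Proof.* Let $\mathcal K$ be the unit ball of the Cameron–Martin space. The Kuelbs–Li inequality [15] states that $\log\mathcal N(a\mathcal K,2\epsilon)\le a^2/2+\phi(\epsilon)$, with covers taken in $E$. Choosing $a=\epsilon^{-p/2}$ and rescaling gives

$$\log\mathcal N(\mathcal K,\epsilon)\le C\epsilon^{-q},\qquad q=\frac{2p}{2+p}<2 .$$

Now set $a=\kappa\gamma^{-p/2}$ with $\kappa\ge2\sqrt{2B}$. Let $\mathcal F$ be the image under $G$ of the closed $\gamma$-neighborhood of $a\mathcal K$. Borell's inequality [4] bounds the probability that $\xi$ leaves this neighborhood by

$$
\exp\Big\{-\tfrac12\big(a-\sqrt{2\phi(\gamma)}\big)^2\Big\}\le e^{-\kappa^2\gamma^{-p}/8}=:\eta .
$$

Covering $a\mathcal K$ at radius $2^{j-1}\gamma$ gives $H_j\le1+C\kappa^q2^{-jq}\gamma^{-p}$, so $K_4\le C\kappa^q\gamma^{-p}$. Since $q<2$, a sufficiently large fixed $\kappa$ ensures $\eta\le e^{-C_1K_4}$ for every $\gamma$. Apply Theorem 7.1 as in the proof of Theorem 7.2. ∎

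### 8.2. Interfaces and finitely many parameters

Let $X=f_1\mathbf 1_O+f_2\mathbf 1_{O^c}$, where $f_1,f_2$ lie in a set satisfying (7.1) and $O$ is a random half-space. Such functions need not form a totally bounded set in the sup norm. However, half-spaces cut at most $(M+1)^{d+1}$ subsets from $M$ points, so Assumption 3.1 holds with $H_j=\lceil C((2^j\gamma)^{-p}+j)\rceil$. The interface meets $O(\ell^{d-1})$ grid cubes, which gives Assumption 6.1(i) with a larger $B$. Theorem 7.1 again yields the rate $\min\{m,\log n\}^{-1/p}$.

Suppose next that $X$ satisfies Assumption 6.1(i) and lies in a Hölder image of $[0,1]^k$ in $C(D)$. Then $H_j=O(J)$, so $K_2=O(J^4)$ and $K_4=O(J^6)$. Theorem 7.1 gives

$$
\mathbb E\,W_2(\widehat\rho,\mu)\le C\exp\big(-c\min\{m^{1/4},(\log n)^{1/6}\}\big).
$$

The sensing error decays faster than every power of $m$. We do not claim that these two exponents are sharp.

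## 9. Discussion

When sensors change from sample to sample, their required number is governed by the entropy of the data. A generator can then be accurate at scales that no single observation resolves. Theorem 5.1 establishes this for every bounded generator whose marginals are sufficiently accurate. Theorem 7.2 shows that the flow-matching objective extracts this information at the optimal rate. Spatial regularity and the choice of source affect only the constant in the requirement on $\log n$.

The results are statistical, and their constants are large. We do not give an efficient algorithm for (6.2), and we integrate the sampling equation exactly; a solver error would enter additively, as in [18]. We assume bounded functions and noiseless point values. It remains open whether a standard quadrature neural operator attains the optimal rate without the fitting step of Remark 7.4, and how sensor noise changes that rate.
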